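\documentclass[12pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\inprod}[2]{\left\langle #1, #2 \right\rangle}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\allowdisplaybreaks

\title[Reverse transportation inequalities]{Reverse transportation cost
and Brunn--Minkowski inequalities for isotropic convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a reverse transportation cost inequality: if $B\subset\R^n$ is an
isotropic convex body and $K$ is a convex body with centroid $0$, then
$\log(|K|/|K\cap B|)\le C(nW_2)^{2/3}$, where $W_2$ is the Wasserstein
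distance between their uniform measures. The same method shows that
$|K+tB|^{1/n}\le 1+t+C\sqrt t$ when both bodies are isotropic, and that the
intrinsic volume of codimension $j$ of an isotropic body is at most $C^j$
times that of the unit cube. The constants are absolute and the exponents
are best possible.
\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

Throughout, $|\cdot|$ stands both for the Euclidean norm on $\R^n$ and for
volume, and $m_A$ is normalized Lebesgue measure on a set $A$. The centered
Euclidean ball and cube of volume one are $D_n$ and $Q_n$, and $\gamma$ is
the standard Gaussian measure. The letters $c,C$ denote positive absolute
constants whose values may change. We call a probability measure
{\em log-concave} if it has a density $e^{-V}$ with
$V:\R^n\to\R\cup\{+\infty\}$ convex and lower semicontinuous. A convex body
$K$ is {\em isotropic} if it has volume one, centroid $0$, and covariance
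matrix $\Cov(m_K)=L_K^2\Id$ for some $L_K>0$. The bound $L_K\ge c$ is
classical, and $L_K\le C$ is the slicing theorem of Klartag and Lehec
\cite{KL}, which builds on work of Guan \cite{Guan}.

The {\em Wasserstein distance} and the {\em relative entropy} are
$$W_p(\mu,\nu)=\inf\bigl(\E|X-Y|^p\bigr)^{1/p},\qquad
H(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu,$$
the infimum being over all couplings $(X,Y)$ of $\mu$ and $\nu$. If the law
$\mu$ of $X$ has density $f$, we write $h(X)=h(\mu)=-\int f\log f$ for its
{\em entropy}. The {\em mutual information} $I(X;Y)$ is the relative entropy
of the law of $(X,Y)$ with respect to the product of its marginals.

A transportation cost inequality for $\mu$ asserts that
$W_p(\mu,\nu)^2\le\frac2\tau H(\nu|\mu)$ for all $\nu$. For convex bodies it
converts information about volume into information about Wasserstein
distance. For example, if $|K|=|B|=1$ and both $m_K$ and $m_B$ satisfy the
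inequality, then comparing each with $m_{K\cap B}$ gives
\begin{equation}\label{E:Forward}
W_p(m_K,m_B)^2\le\frac8\tau\log\frac1{|K\cap B|}.
\end{equation}
Meckes \cite{Meckes} applied an estimate of this type to the slicing problem.
He observed that moments of the Euclidean norm are Lipschitz functionals of a
body with respect to $W_p$, and proposed to study $W_p(m_K,m_B)$ directly.
The isotropic constant compares a moment with a volume, so it is natural to
ask what the Wasserstein distance in turn says about volume.

We answer this question for $W_2$. Its natural scale is $\sqrt n$, since any
two isotropic bodies are within distance $C\sqrt n$. We show that all
isotropic convex bodies $K,B$ satisfy the following reverse form of
(\ref{E:Forward}):
\begin{equation}\label{E:Main}
|K\cap B|^{1/n}\ge 1-C\left(\frac{W_2(m_K,m_B)}{\sqrt n}\right)^{2/3},
\end{equation}
and that the exponent $2/3$ cannot be improved. Section \ref{S:InfConv}
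proves the underlying functional inequality, whose only deep ingredient is
the slicing theorem. Section \ref{S:Transport} derives (\ref{E:Main}) and
its analogues for log-concave measures. In Section \ref{S:Geometric} we
obtain, again for isotropic bodies, a reverse Brunn--Minkowski inequality
with leading constant one and reverse isoperimetric inequalities for
intrinsic volumes.

\section{An infimum convolution inequality}\label{S:InfConv}

We begin by collecting the facts we need. In its functional form
(\cite{KL}; see \cite{Ball88,Klartag} for the passage from bodies to
measures), the slicing theorem says that there is an absolute constant $a>0$
such that, in every dimension $n$, the density $f$ of a log-concave measure
$\mu$ satisfies
\begin{equation}\label{E:Slicing}
\sup f\le e^{an}\bigl(\det\Cov(\mu)\bigr)^{-1/2}.
\end{equation}
Gaussian measures maximize entropy for a given covariance, and
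$\frac12\log(2\pi e)<\frac32$. Together with (\ref{E:Slicing}) this gives
\begin{equation}\label{E:Entropy}
-an\le h(\mu)-\tfrac12\log\det\Cov(\mu)\le\tfrac32 n.
\end{equation}
We also use the Gibbs variational inequality
\begin{equation}\label{E:Gibbs}
\int\varphi\,d\eta\le H(\eta|\mu)+\log\int e^{\varphi}\,d\mu.
\end{equation}

The logarithmic Laplace transform of $\nu$ and its Legendre transform are
$$\Lambda_\nu(u)=\log\int e^{\inprod ux}\,d\nu(x),\qquad
\Lambda_\nu^*(z)=\sup_u\bigl(\inprod uz-\Lambda_\nu(u)\bigr).$$
For $u$ in the interior of $\{\Lambda_\nu<\infty\}$, the {\em tilted measure}
$d\nu_u=e^{\inprod ux-\Lambda_\nu(u)}\,d\nu$ has barycenter
$\nabla\Lambda_\nu(u)$ and covariance $\nabla^2\Lambda_\nu(u)$. It is
log-concave if $\nu$ is. If $\nu$ is centered, then $\Lambda_\nu\ge0$, so
that $\Lambda_\nu^*\ge0=\Lambda_\nu^*(0)$ and
\begin{equation}\label{E:Tilt}
H(\nu_u|\nu)=\inprod u{\nabla\Lambda_\nu(u)}-\Lambda_\nu(u)
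\le\inprod u{\nabla\Lambda_\nu(u)}.
\end{equation}
Applying (\ref{E:Gibbs}) to linear functions shows that
\begin{equation}\label{E:Cramer}
\Lambda_\nu^*(b)\le H(\eta|\nu)
\quad\mbox{whenever $\eta$ has barycenter $b$}.
\end{equation}
Finally, $(f\square g)(x)=\inf_y\bigl(f(y)+g(x-y)\bigr)$ denotes infimum
convolution.

\begin{thm}\label{T:InfConv}
Let $\mu=e^{-V}dx$ and $\nu$ be log-concave probability measures on $\R^n$,
with $\nu$ centered and $\Lambda_\nu$ finite everywhere. If $\sigma>0$ and
$\Cov(\nu)\le\sigma^2\Cov(\mu)$, then
$$\int_{\R^n}e^{-V\square\Lambda_\nu^*}\,dx\le e^{C\sigma n}.$$
\end{thm}

Infimum convolution is the standard dual description of transportation cost
\cite{Maurey,BG}, and the cost $\Lambda_\nu^*$ is the one studied by
Lata{\l}a and Wojtaszczyk \cite{LW}. The case $\nu=\gamma$, $\Cov(\mu)=\Id$,
$\sigma=1$ of Theorem \ref{T:InfConv} gives back (\ref{E:Slicing}). What is
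new is the linear dependence on $\sigma$ as $\sigma\to0$, uniformly in $n$.

The proof rests on the observation that tilting a log-concave measure can
distort its covariance only in a number of directions proportional to the
relative entropy spent. The use of tilts in connection with isotropic
constants goes back to Klartag \cite{Klartag}, and related comparisons of
covariance determinants through relative entropy appear in \cite{GP}.

\begin{lemma}\label{T:Potential}
If $\mu=e^{-V}dx$ is log-concave on $\R^n$, then every probability measure
$\eta\ll\mu$ satisfies
$$\int V\,d\eta\le\min V+2H(\eta|\mu)+\tfrac32 n.$$
\end{lemma}
\begin{proof}
Let $x_0$ be a minimum point of $V$. By convexity,
$$\int e^{(V-\min V)/2}\,d\mu=\int e^{-(V(x)+V(x_0))/2}\,dx
\le\int e^{-V((x+x_0)/2)}\,dx=2^n.$$
Now apply (\ref{E:Gibbs}), and note that $2\log2<\frac32$.
\end{proof}

\begin{lemma}\label{T:Count}
There is an absolute constant $C_0\ge1$ with the following property. If
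$\mu$ and $\eta$ are log-concave and $H(\eta|\mu)<\infty$, then each of the
inequalities between quadratic forms
$$\Cov(\eta)\ge C_0^{-1}\Cov(\mu),\qquad\Cov(\eta)\le C_0\Cov(\mu)$$
holds on some subspace of codimension at most $\frac14H(\eta|\mu)$.
\end{lemma}
\begin{proof}
Let $C_0=e^{2a+14}$. By affine invariance we may take $\Cov(\mu)=\Id$. Let
$F$ be the span of the eigenvectors of $\Cov(\eta)$ with eigenvalues smaller
than $C_0^{-1}$ (first case) or larger than $C_0$ (second case), and suppose
that $m=\dim F\ge1$. The marginals $\mu'=e^{-W}dx$ and $\eta'$ of $\mu$ and
$\eta$ on $F$ are log-concave, and
$$H(\eta|\mu)\ge H':=H(\eta'|\mu')=\int W\,d\eta'-h(\eta').$$
It suffices to show that $H'\ge4m$.

In the first case, $W\ge-am$ by (\ref{E:Slicing}), and
$h(\eta')\le\frac32m-\frac m2\log C_0$ by (\ref{E:Entropy}). Hence
$H'\ge(7-\frac32)m$.

In the second case, $\min W\le h(\mu')\le\frac32m$, so Lemma
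\ref{T:Potential} gives $h(\eta')\le H'+3m$. On the other hand,
(\ref{E:Entropy}) gives $h(\eta')\ge\frac m2\log C_0-am=7m$. Hence
$H'\ge4m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:InfConv}]
We first reduce to the case that $V$ is finite and Lipschitz. The functions
$V_j=V\square(j|\cdot|)$ are convex and Lipschitz, increase to $V$, and have
a common lower bound $\alpha|x|-\beta$ with $\alpha>0$. Thus
$\int e^{-V_j}\to1$, and the covariances of the normalized measures converge
to $\Cov(\mu)$. Since
$V_j\square\Lambda_\nu^*\le V\square\Lambda_\nu^*$, the result for these
measures implies the result for $\mu$.

After translating $\mu$ and dilating $\nu$, we may further assume that $\mu$
is centered and $\Cov(\nu)\le\Cov(\mu)$. For $t>0$ put
$$U_t=V\square\Lambda_\nu^*(\cdot/t),\qquad Z(t)=\int e^{-U_t}\,dx.$$
We must show that $\log Z(t)\le Ctn$ for all $t>0$.

\medskip

{\em The derivative of $Z$.}
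We have $\min V\le U_t\le V$. The closure $P$ of $\{V^*<\infty\}$ is a
compact convex set with $0$ in its interior, and by Legendre duality
\begin{equation}\label{E:Dual}
U_t(x)=\max_{\theta\in P}
\bigl(\inprod\theta x-V^*(\theta)-\Lambda_\nu(t\theta)\bigr).
\end{equation}
The function $\Lambda_\nu(t\,\cdot)$ is smooth, and strongly convex on $P$.
Therefore the maximizer is unique, equals $\nabla U_t(x)$, and is a bounded
Lipschitz function of $x$. Set
$$u(x)=t\nabla U_t(x),\qquad y(x)=x-t\nabla\Lambda_\nu(u(x)).$$
The optimality condition in (\ref{E:Dual}) says that
\begin{equation}\label{E:Subgradient}
\nabla U_t(x)\in\partial V(y(x)).
\end{equation}
It also follows from (\ref{E:Dual}) that $U_t\to V$ uniformly as $t\to0$, and
that $t\,\partial_tU_t=-\inprod u{\nabla\Lambda_\nu(u)}$, which is bounded in
$x$, locally uniformly in $t$. Write $\E$ for integration against the
probability density $e^{-U_t}/Z(t)$. Then $Z(0+)=1$ and
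\begin{equation}\label{E:Derivative}
t\,\frac{Z'(t)}{Z(t)}=J_\nu,\qquad\mbox{where}\quad
J_\nu=\E\inprod u{\nabla\Lambda_\nu(u)}.
\end{equation}
So it is enough to prove that $J_\nu\le Ctn$.

Fix $t$ and write $U=U_t$. Since $e^{-U}$ decays exponentially, every
Lipschitz vector field $\Phi$ satisfies
\begin{equation}\label{E:Parts}
\E\inprod{\nabla U}{\Phi}=\E\,\mathrm{div}\,\Phi.
\end{equation}
In particular, $\E\inprod{\nabla U}x=n$. By Jensen's inequality and Lemma
\ref{T:Potential}, $V(0)\le\min V+\frac32n$. Hence (\ref{E:Subgradient})
gives $\inprod{\nabla U}y\ge V(y)-V(0)\ge-\frac32n$, and
$$J_\nu=\E\inprod{\nabla U}{x-y}\le3n.$$
This settles the case $t>\frac14$, and from now on $t\le\frac14$.

\medskip

{\em The same quantity for $\mu$.}
The function $\Lambda_\mu$ is finite on the interior of $P$, and $u$ takes
values in the compact subset $tP$ of that interior. Thus
$b(x)=\nabla\Lambda_\mu(u(x))$ is bounded and Lipschitz. Let
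$J_\mu=\E\inprod ub$. As $b$ is the barycenter of $\mu_u$, Jensen's
inequality, Lemma \ref{T:Potential} and (\ref{E:Tilt}) give
$$U(b)\le V(b)\le\int V\,d\mu_u\le\min V+2\inprod ub+\tfrac32n.$$
Since $U$ is convex and $U\ge\min V$,
$$\inprod{\nabla U(x)}{b-x}\le U(b)-U(x)\le2\inprod ub+\tfrac32n.$$
Taking expectations yields $J_\mu/t\le2J_\mu+3n$, and therefore
\begin{equation}\label{E:Jmu}
J_\mu\le6tn.
\end{equation}

\medskip

{\em Comparison of $J_\nu$ with $J_\mu$.}
At the points where $\nabla U$ is differentiable, that is, almost everywhere,
define
$$S=t^2\nabla^2U,\qquad A=\Cov(\nu_u),\qquad A'=\Cov(\mu_u).$$
Apply (\ref{E:Parts}) to $\Phi=\nabla\Lambda_\nu(u)$ and to
$\Phi=\nabla\Lambda_\mu(u)$. This gives
\begin{equation}\label{E:Traces}
J_\nu=\E\tr(SA),\qquad J_\mu=\E\tr(SA').
\end{equation}
(This is the Stein identity for moment measures; cf.\ \cite{Fathi}.)

By (\ref{E:Subgradient}) and the monotonicity of $\partial V$,
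$$\inprod{y(x)-y(x')}{\nabla U(x)-\nabla U(x')}\ge0.$$
The derivative of $y$ is $\Id-AS$, so letting $x'\to x$ shows that
$SAS\le S$. The symmetric matrix $R=A^{1/2}SA^{1/2}$ therefore satisfies
$R^2\le R$, that is, $0\le R\le\Id$.

Now apply Lemma \ref{T:Count} to the pairs $\nu,\nu_u$ and $\mu,\mu_u$, and
intersect the two subspaces. We find that
$$A\le C_0\Cov(\nu)\le C_0\Cov(\mu)\le C_0^2A'$$
on a subspace whose codimension $m$ satisfies, by (\ref{E:Tilt}),
$$m\le\tfrac14\inprod u{\nabla\Lambda_\nu(u)}
+\tfrac14\inprod u{\nabla\Lambda_\mu(u)}.$$
So $M=A^{-1/2}A'A^{-1/2}$ has at most $m$ eigenvalues smaller than
$C_0^{-2}$. Consequently $\Id\le C_0^2M+\Pi$ for an orthogonal projection
$\Pi$ of rank at most $m$, and
$$\tr(SA)=\tr R\le C_0^2\tr(RM)+\tr(R\Pi)\le C_0^2\tr(SA')+m.$$
Inserting the bound on $m$ and using (\ref{E:Traces}), we obtain
$$J_\nu\le C_0^2J_\mu+\tfrac14J_\nu+\tfrac14J_\mu.$$
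All terms are finite, so $J_\nu\le2C_0^2J_\mu\le12C_0^2\,tn$ by
(\ref{E:Jmu}). In view of (\ref{E:Derivative}), this completes the proof.
\end{proof}

\section{Reverse transportation inequalities}\label{S:Transport}

Two kinds of earlier results bound stronger distances by Wasserstein
distances. The HWI inequality of Otto and Villani \cite{OV} and the estimates
of Polyanskiy and Wu \cite{PW} control differences of entropies by $W_2$.
They require finite Fisher information or a regular density, and so do not
apply to uniform measures. E.\ and M.\ Meckes \cite{MM} showed that the total
variation distance between centered log-concave measures with identity
covariance is at most $C\sqrt{nW_1}$. That bound is informative for distances
below $1/n$, whereas the following theorem remains so up to the scale
$\sqrt n$.

\begin{thm}\label{T:Reverse}
Let $\mu,\nu$ be probability measures on $\R^n$ with densities $f,g$ and
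finite second moments. Suppose that $\nu$ is log-concave with
$\Cov(\nu)\ge\Id$, and let $\Delta=\bigl(nW_2(\mu,\nu)\bigr)^{2/3}$.
\begin{enumerate}
\item $h(\mu)\le h(\nu)+C\Delta$.
\item If $\mu$ is log-concave and has the same barycenter as $\nu$, then
$\mu(\supp\nu)\ge e^{-C\Delta}$.
\item If, in addition to the hypotheses of the previous part,
$\Cov(\mu)\ge\Id$, then $\int\sqrt{fg}\ge e^{-C\Delta}$.
\end{enumerate}
\end{thm}

By the first part, on the log-concave measures with identity covariance, the
functional $h/n$ is H\"older continuous of order $2/3$ with respect to
$W_2/\sqrt n$, with a constant independent of $n$. Applying the second part
to the uniform measures on $K/L_B$ and $B/L_B$, and using $L_B\ge c$, we get
the following statement, which contains (\ref{E:Main}).

\begin{cor}\label{T:Bodies}
Let $B\subset\R^n$ be an isotropic convex body, and let $K$ be a convex body
with centroid $0$. Then
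$$H(m_{K\cap B}|m_K)=\log\frac{|K|}{|K\cap B|}
\le C\bigl(nW_2(m_K,m_B)\bigr)^{2/3}.$$
\end{cor}

The first step of the proof is a reverse entropy power inequality.

\begin{prop}\label{T:EPI}
Let $X,Y$ be independent log-concave random vectors in $\R^n$ with
$\Cov(Y)\le\sigma^2\Cov(X)$, where $\sigma>0$. Then
$$h(X+Y)\le h(X)+C\sigma n.$$
\end{prop}
\begin{proof}
Let $T=X+Y$ and $d=h(T)-h(X)=I(Y;T)$. Mutual information is lower
semicontinuous under weak convergence, so by conditioning $Y$ on a large ball
and translating it we may assume that $Y$ is bounded and centered. Let $\nu$
be the law of $Y$ and $e^{-V}$ the density of $X$, and put
$U=V\square\Lambda_\nu^*(\cdot/2)$. By the nonnegativity of relative entropy
and Theorem \ref{T:InfConv} for the law of $2Y$,
$$h(T)\le\E U(T)+\log\int e^{-U}\le\E U(T)+2C\sigma n.$$
Since $T=\E[X|T]+\E[Y|T]$ and $\Lambda_\nu^*(z/2)\le\frac12\Lambda_\nu^*(z)$,
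$$U(T)\le V\bigl(\E[X|T]\bigr)+\tfrac12\Lambda_\nu^*\bigl(\E[Y|T]\bigr).$$
By Jensen's inequality, the first term has expectation at most
$\E V(X)=h(X)$. By (\ref{E:Cramer}), applied to the conditional law of $Y$
given $T$, the second has expectation at most $\frac12I(Y;T)$. Thus
$d\le\frac12d+2C\sigma n$. As $d$ is finite, the claim follows.
\end{proof}

When the two covariances are proportional, Proposition \ref{T:EPI} and
(\ref{E:Entropy}) give
$$e^{h(X+Y)/n}\le e^{h(X)/n}+Ce^{h(Y)/n}$$
(exchange $X$ and $Y$ if $Y$ has the larger covariance). In the reverse
entropy power inequality of Bobkov and Madiman \cite{BM}, the constant
multiplies both terms. For our purpose it is essential that the first
coefficient is one.

The second step replaces a coupling with small displacement by one whose
displacement is nearly independent of the starting point. We do this by adding
Gaussian noise and resampling, as in the proximal sampler of \cite{LST}.

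\begin{prop}\label{T:Coupling}
Let $\mu$, $\nu$ and $\Delta$ be as in the first two sentences of Theorem
\ref{T:Reverse}. There is a coupling $(X,Y)$ of $\mu$ and $\nu$ with
$I(X;Y-X)\le C\Delta$.
\end{prop}
\begin{proof}
We may assume that $w=W_2(\mu,\nu)>0$. Let $(X,Y_0)$ be an optimal coupling,
let $G$ be an independent standard Gaussian vector, and put $T=Y_0+\sigma G$,
where $\sigma=(w^2/n)^{1/3}$. Draw $Y$ from the conditional law of $Y_0$
given $T$, in such a way that $Y$ and $(X,Y_0)$ are conditionally independent
given $T$. Then $Y$ has law $\nu$, and $Y-X=\sigma(\xi_1-\xi_2)$, where
$$\xi_1=\frac{T-X}\sigma,\qquad\xi_2=\frac{T-Y}\sigma.$$
Given $(X,Y_0)$, the vector $\xi_1$ is a standard Gaussian shifted by
$(Y_0-X)/\sigma$. Given $(X,Y_0,\xi_1)$, the vector $\xi_2$ has the
conditional law of $G$ given $T$. Let $\rho$ be the conditional law of
$(\xi_1,\xi_2)$ given $(X,Y_0)$. By the data processing inequality and the
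chain rule for relative entropy,
\begin{align*}
I(X;Y-X)&\le I\bigl((X,Y_0);(\xi_1,\xi_2)\bigr)\\
&\le\E H(\rho|\gamma\otimes\gamma)=\frac{w^2}{2\sigma^2}+I(G;T).
\end{align*}
By Proposition \ref{T:EPI}, $I(G;T)=h(T)-h(Y_0)\le C\sigma n$. Finally,
$w^2/\sigma^2=\sigma n=\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Reverse}]
Take $(X,Y)$ from Proposition \ref{T:Coupling}. Let $Z=Y-X$, and let $\eta_z$
be the conditional law of $X$ given $Z=z$, so that
$\E H(\eta_Z|\mu)=I(X;Z)$.

For the first part we may assume $h(\mu)>-\infty$. The conditional laws of
$X$ and $Y$ given $Z$ are translates of each other, so
\begin{equation}\label{E:Balance}
h(X)-I(X;Z)=h(Y)-I(Y;Z).
\end{equation}
The claim follows because $I(Y;Z)\ge0$.

For the second part, let $B=\supp\nu$, a convex set. The measure $\eta_z$ is
concentrated on $B-z$, so $H(\eta_z|\mu)\ge-\log\mu(B-z)$. By Pr\'ekopa's
theorem the right-hand side is convex in $z$. Since $\E Z=0$, Jensen's
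inequality gives $-\log\mu(B)\le I(X;Z)$.

For the third part, let $\nu^z$ have density $g(\cdot+z)$. By the concavity
of the logarithm,
$$H(\eta_z|\mu)+H(\eta_z|\nu^z)\ge-2\log\int\sqrt{f(x)g(x+z)}\,dx,$$
and the right-hand side is again convex in $z$. Averaging over $Z$ and using
(\ref{E:Balance}),
$$-2\log\int\sqrt{fg}\le I(X;Z)+I(Y;Z)=2I(X;Z)+h(\nu)-h(\mu).$$
It remains to apply the first part with $\mu$ and $\nu$ exchanged.
\end{proof}

We now show that the exponent $2/3$ is optimal. Fix $p\ge2$, let
$r=\Gamma(1+1/p)$, and let $\xi_1,\xi_2,\dots$ be independent with density
$e^{-|s|^p}/2r$. The map $\varphi(s)=\int_0^se^{-|v|^p}\,dv$ carries $\xi_1$
to the uniform distribution on $[-r,r]$, and
$|s-\varphi(s)|\le|s|^{p+1}/p$. Hence
$$\E|\xi_1-\varphi(\xi_1)|^2\le\frac{\Gamma(2+3/p)}{p^2\,\Gamma(1/p)}
\le\frac C{p^3}.$$
Let $K_0=\{x\in\R^n:\|x\|_p^p\le n/p\}$ and $\xi=(\xi_1,\dots,\xi_n)$. If
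$\zeta$ is uniform on $[0,1]$ and independent of $\xi$, then
$\xi'=(n/p)^{1/p}\zeta^{1/n}\xi/\|\xi\|_p$ is uniform on $K_0$ \cite{SZ}.
Since $\E|\xi_1|^p=1/p$, the law of large numbers gives
$$\frac{|\xi'-\xi|}{\sqrt n}\le
\bigl|p^{-1/p}\zeta^{1/n}-n^{-1/p}\|\xi\|_p\bigr|\longrightarrow0
\quad\mbox{in $L_2$}.$$
Also $|K_0|=(2r)^n(n/p)^{n/p}/\Gamma(1+n/p)$. So $K=K_0/2r$ satisfies
$$\limsup_{n\to\infty}\frac{W_2(m_K,m_{Q_n})}{\sqrt n}\le\frac C{p^{3/2}},
\qquad\lim_{n\to\infty}\frac{\log|K|}n=\frac1p.$$
Since $|K\cap Q_n|\le1$, Corollary \ref{T:Bodies} is sharp up to the constant
for every $p$ and all large $n$.

The example can be made isotropic. The covariance of $m_K$ is scalar, and
comparing second moments shows that a dilate $K'=(1+O(p^{-3/2}))K$ has the
same covariance as $Q_n$. If $p$, and then $n$, are large, we still have
$\log|K'|\ge n/2p$, so the H\"older exponent for entropy is optimal. The
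bodies $K'\times Q_n$ and $Q_n\times K'$ become isotropic after a common
contraction, and their Wasserstein distance is at most $Cp^{-3/2}\sqrt n$.
They overlap in at most a fraction $1/|K'|$ of their volume. Thus the
exponent in (\ref{E:Main}) is optimal even for two congruent bodies.

\section{Geometric inequalities}\label{S:Geometric}

For convex bodies $K,B$ of volume one, the Brunn--Minkowski inequality states
that $|K+tB|^{1/n}\ge1+t$. Milman's reverse inequality \cite{Milman} states
that $|K+tB|^{1/n}\le C(1+t)$ once the bodies are suitably positioned, and by
the slicing theorem the isotropic position is suitable. This does not show
that the left-hand side tends to $1$ as $t\to0$, uniformly in $n$.

Such information can be extracted from covering numbers, through the bound
$|K+tB|\le N(B,\lambda K)(1+\lambda t)^n$. Following Pisier's work on regular
positions \cite{Pisier}, the optimal covering estimates were recently found
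by Paouris and Pathak \cite{PP}, and by Brazitikos \cite{Brazitikos} in the
isotropic position:
$$\max\bigl\{\log N(K,\lambda D_n),\ \log N(D_n,\lambda K)\bigr\}
\le Cn\,\frac{\log(1+\lambda)}{\lambda^2},\qquad\lambda\ge1.$$
For small $t$ they lead to $|K+tB|^{1/n}\le1+C\sqrt{t\log(1/t)}$ and
$|K+tD_n|^{1/n}\le1+Ct^{2/3}\log^{1/3}(1/t)$. The logarithm in the covering
estimates is necessary. Theorem \ref{T:InfConv} shows that for volumes it is
not.

We write $V(K[n-j],B[j])$ for mixed volumes and $V_k$ for intrinsic volumes,
normalized so that $V_k(Q_n)=\binom nk$.

\begin{thm}\label{T:Geometric}
Let $K,B\subset\R^n$ be isotropic convex bodies, let $t>0$, and let
$1\le j\le n$. Then
\begin{align}
|K+tB|^{1/n}&\le1+t+C\sqrt t,&
V(K[n-j],B[j])&\le\left(\frac{Cn}j\right)^j,\label{E:RBM}\\
|K+tD_n|^{1/n}&\le e^{Ct^{2/3}},&
V_{n-j}(K)&\le C^j\,V_{n-j}(Q_n).\label{E:Steiner}
\end{align}
\end{thm}
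\begin{proof}
We apply Theorem \ref{T:InfConv} with $\mu=m_K$, so that $V$ is $0$ on $K$
and $+\infty$ elsewhere.

Suppose first that $t\le1$, and let $\nu$ be uniform on $2\sqrt tB$. Since
$L_B\le CL_K$, we may take $\sigma=C\sqrt t$. Put
$\lambda=\sqrt t/2\le\frac12$. For $z\in B$, the body
$\lambda z+(1-\lambda)B$ is contained in $B$ and has centroid $\lambda z$.
By (\ref{E:Cramer}),
$$\Lambda_\nu^*(tz)=\Lambda_{m_B}^*(\lambda z)\le-n\log(1-\lambda)
\le n\sqrt t.$$
Thus $V\square\Lambda_\nu^*\le n\sqrt t$ on $K+tB$, and therefore
$$\sum_{j=0}^n\binom njV(K[n-j],B[j])\,t^j=|K+tB|\le e^{Cn\sqrt t}.$$
This proves the first inequality in (\ref{E:RBM}) for $t\le1$, and the case
$t>1$ follows by exchanging $K$ and $B$. For the second inequality, keep the
$j$th term of the sum, set $t=(j/n)^2$, and use $\binom nj\ge(n/j)^j$.

Next let $\nu$ be the centered Gaussian measure with covariance
$\frac{s^2}{2\pi}\Id$, for which $\Lambda_\nu^*(z)=\pi|z|^2/s^2$. By
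Hadwiger's formula for the Wills functional \cite{Hadwiger} and Theorem
\ref{T:InfConv},
$$\sum_{j=0}^nV_{n-j}(K)\,s^j=\int e^{-\pi\dist(x,K)^2/s^2}\,dx\le e^{Cns}$$
for all $s>0$. Taking $s=j/n$ gives the second inequality in
(\ref{E:Steiner}). The radius of $D_n$ is at most $\sqrt n$, so we also get
$$|K+tD_n|\le\exp\left(\frac{\pi nt^2}{s^2}+Cns\right).$$
The choice $s=t^{2/3}$ gives the first inequality in (\ref{E:Steiner}).
\end{proof}

By homogeneity, (\ref{E:RBM}) says that any two convex bodies with scalar
covariance matrices satisfy
$$|K+B|^{1/n}\le|K|^{1/n}+|B|^{1/n}+C\bigl(|K|\,|B|\bigr)^{1/2n}.$$
For $j=1$, the bound on $V_{n-j}$ is Ball's reverse isoperimetric inequality
\cite{Ball91}, up to the value of the constant. It complements the estimates
of \cite{PP,Brazitikos} for mean volumes of $k$-dimensional projections,
which are sharp up to a factor $C^k$ and so are most precise for small $k$.

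The exponents in Theorem \ref{T:Geometric} are optimal. Let $K=Q_n$, and let
$B$ be the standard cross-polytope scaled to have volume one. Decomposing
$Q_n+tB$ according to the nearest face of the cube gives
$$V(Q_n[n-j],B[j])=\frac{(n!)^{j/n}}{j!}\ge\left(\frac n{ej}\right)^j.$$
Hence $|Q_n+tB|\ge(tn^2/ej^2)^j$ for every $j$. Taking
$j=\lfloor n\sqrt t/e\rfloor$ yields $|Q_n+tB|^{1/n}\ge1+c\sqrt t$ whenever
$e^2/n^2\le t\le1$. Similarly, Steiner's formula gives
$|Q_n+tD_n|\ge\bigl(ct(n/j)^{3/2}\bigr)^j$, and so
$|Q_n+tD_n|^{1/n}\ge1+ct^{2/3}$ whenever $Cn^{-3/2}\le t\le1$.

Moreover, no other choice of position improves the bound on intrinsic
volumes beyond the value of $C$. Indeed, if $T$ is linear with $\det T=1$,
then $V_k(TQ_n)$ is the sum of the square roots of the principal $k\times k$
minors of $T^*T$. This is at least $\binom nk$, by Sz\'asz's inequality and
the inequality of arithmetic and geometric means.

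\end{document}
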